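# On the Number of Pieces of the Solution Path in Parametric Copositive Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear copositive programs with $n$ variables and a constraint of order $p$, in which the cost vector and the constant matrix depend affinely on a scalar parameter. Near a regular parameter value, the solution is known to satisfy a system of equations determined by a family of index blocks. We ask how many such families one problem can need. For $p\ge12$ and $n\le p(p+1)/2$, we prove that the worst-case number of families and the worst-case number of analytic pieces of the solution are both $2^{\Theta(np)}$. With $n$ unrestricted, they are $2^{\Theta(p^3)}$. For families whose blocks have at most $k$ indices, we find the exact exponent: if $k\to\infty$, $k=o(p)$ and $n=o(p^2)$, the worst-case number is $\binom pk^{(1+o(1))n}$.

**Keywords:** Copositive programming, parametric problems, solution path, minimal zeros, worst-case complexity.

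**2010 Mathematics Subject Classification:** 90C25, 90C31, 14P10.

## 1. Introduction

A parametric optimization problem is usually solved piece by piece. One identifies the active constraints at some parameter value, follows the solution of the resulting equations, and sets up new equations when the active constraints change. The number of pieces is therefore a basic measure of the difficulty of the problem.

For copositive programming (CoP), the local step was established by Kostyukova [12], building on [11]. The zeros of the optimal matrix determine a family of subsets of $\{1,\dots,p\}$, which we call blocks. Under regularity assumptions, the solution depends smoothly on the parameter and satisfies the optimality equations of a semidefinite program formed from the principal submatrices on these blocks. This description is valid in an unspecified neighborhood. It leads to a global question: *how many different block families, and how many smooth pieces, can a single one-parameter CoP problem have?*

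For other classes of problems, such questions have a long history. Murty [16] and Goldfarb [7] constructed parametric linear programs with exponentially many pieces. Amenta and Ziegler [1] showed that, in fixed dimension, the order of growth allowed by the upper bound theorem [14] is attained. Exponential examples for convex quadratic problems are given in [6, 13]. In semidefinite programming, the number of transition points is finite [8]. For the copositive cone, Hildebrand [10] gave a finite decomposition according to the supports of the zeros, and exponentially many local solutions of a standard quadratic problem are exhibited in [3]. In these exponential examples, the exponent is linear in the size of the problem. We know of no published estimate for the solution path of a CoP problem.

In this paper, the data depend affinely on the parameter. We show that the worst-case answer to both parts of the question is $2^{\Theta(np)}$ for $p\ge12$ and $n\le p(p+1)/2$. The lower bound is obtained at parameter values satisfying all the assumptions of [12].

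We also count the families whose blocks have size at most $k$. A regular family has at most $n$ blocks, and so there are at most about $\binom pk^n$ candidates. We prove that one path can visit $\binom pk^{(1-o(1))n}$ of them when $k\to\infty$, $k=o(p)$ and $n=o(p^2)$. For fixed $n$, a parametric linear program with one inequality for each possible block has an exponent of only $\lfloor (n+1)/2\rfloor$ in place of $n$.

The construction uses some familiar ideas. Repeated folding of an interval underlies [1, 7, 16], and sawtooth functions are related to errors of piecewise linear approximation in [19]. Encoding equations and complementarity by quadratic forms is standard in CoP [4, 15]. Two further steps give our bounds. The first places $\Theta(p^2)$ constraints, each with exponentially many branches, in one copositive constraint of order $p$. The second uses Schur complements to spend asymptotically one variable on each folding.

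The paper is organized as follows. Section 2 fixes the notation and states the problem. Section 3 collects auxiliary facts, and Section 4 proves the upper bounds. Section 5 contains the construction and the main theorem. An example is given in Section 6 and conclusions in Section 7.

## 2. Notation and problem statement

We write $[p]=\{1,\dots,p\}$, and $\mathbf 1$ is a vector of ones. The space $\mathbb S(p)$ of symmetric matrices has the inner product $U\bullet X=\operatorname{trace}(UX)$. For $I\subseteq[p]$, the principal submatrix of $X$ on $I$ is $X[I]$. Let

$$T=\{t\in\mathbb R^p_+:\mathbf 1^\top t=1\},\qquad COP(p)=\{X\in\mathbb S(p):t^\top Xt\ge0\ \ \forall t\in T\},$$

and let $CP(p)=\operatorname{cone}\{tt^\top:t\in T\}$ be the dual cone. We study the problems

$$\mathbf P(\varepsilon):\quad\min\ c(\varepsilon)^\top x\quad\text{s.t.}\quad\mathcal X(\varepsilon,x):=A_0(\varepsilon)+\sum_{m=1}^nA_mx_m\in COP(p),$$

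$$\mathbf D(\varepsilon):\quad\max\ -U\bullet A_0(\varepsilon)\quad\text{s.t.}\quad U\bullet A_m=c_m(\varepsilon),\ m\in[n];\quad U\in CP(p).$$

Throughout, $A_1,\dots,A_n$ are linearly independent, and $c(\varepsilon)$ and $A_0(\varepsilon)$ are **affine** in $\varepsilon\in\mathbb R$. For feasible $x$ and $U$, the duality gap equals $\mathcal X(\varepsilon,x)\bullet U$.

We recall the constructions of [12]. A zero of $X\in COP(p)$ is a vector $t\in T$ with $t^\top Xt=0$. It is minimal if no zero has a strictly smaller support. Let $\tau(j)$, $j\in J$, be the minimal zeros, and put

$$M(j)=\{i\in[p]:(X\tau(j))_i=0\}.$$

Join distinct $i,j\in J$ by an edge if $\operatorname{supp}\tau(i)\subseteq M(j)$, and let $J(s)$, $s\in S$, be the maximal cliques of this graph. The *blocks* and the *block structure* of $X$ are

$$P_*(s)=\bigcup_{j\in J(s)}\operatorname{supp}\tau(j),\qquad\mathcal P(X)=\{P_*(s):s\in S\}.$$

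Let $J_b(s)\subseteq J(s)$ index a basis of $\operatorname{span}\{\tau(j):j\in J(s)\}$.

**Definition 2.1.** A value $\varepsilon$ is *regular* if $c(\varepsilon)\ne\mathbf 0$, the problems $\mathbf P(\varepsilon)$ and $\mathbf D(\varepsilon)$ have unique optimal solutions $x$ and $U$, and the following conditions hold for $X=\mathcal X(\varepsilon,x)$:

- **(R1)** $U\in\operatorname{ri}(CP(p)\cap X^\perp)$;
- **(R2)** $P_*(s)=M(j)$ for all $j\in J(s)$ and $s\in S$;
- **(R3)** the matrices $(\tau(i)+\tau(j))(\tau(i)+\tau(j))^\top$, where $i\le j$, $i,j\in J_b(s)$ and $s\in S$, are linearly independent.

These are the hypotheses of Theorem 5.1 in [12]. Our proofs do not use that theorem.

We estimate two quantities. Both are maxima over all problems of order $p$ with at most $n$ variables.

- $N(n,p,k)$ is the largest number of distinct block structures, with all blocks of size at most $k$, that occur at the regular values of one problem. We put $N(n,p)=N(n,p,p)$.
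- $R(n,p)$ is the largest number of intervals needed to cover the regular values of one problem, if the optimal solution is to be unique and real-analytic on each interval. Single points count as intervals.

## 3. Preliminaries

If $t$ is a zero of $X\in COP(p)$ with support $I$, then $t_I$ is an unconstrained local minimizer of the form $X[I]$. Hence $X[I]$ is positive semidefinite and $X[I]t_I=\mathbf 0$. The zero is minimal exactly when the kernel of $X[I]$ is one-dimensional [9].

The next observation is implicit in [5, 10]. We take the adjugate of a $1\times1$ matrix to be $1$.

**Proposition 3.1.** *The signs of the minors of $X\in\mathbb S(p)$ determine whether $X$ is copositive. If it is, they also determine $\mathcal P(X)$.*

*Proof.* By the criterion of Cottle, Habetler and Lemke [5], $X$ fails to be copositive if and only if $\det X[I]<0$ and $\operatorname{adj}X[I]\ge0$ entrywise for some $I$.

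Let $X$ be copositive. By the facts above, $I$ is the support of a minimal zero $\tau$ if and only if $\det X[I]=0$ and $\operatorname{adj}X[I]>0$ entrywise. In this case $\tau_I$ is proportional to every column of the adjugate. Fix $i\in I$. For $j\notin I$, the entry $(X\tau)_j$ is then a nonzero multiple of the minor with rows $(I\setminus\{i\})\cup\{j\}$ and columns $I$. Thus the signs determine the supports of the minimal zeros and the sets $M(j)$. These determine the blocks. □

**Proposition 3.2.** *At a regular value, $1\le|S|\le n$.*

*Proof.* Since $c(\varepsilon)\neq\mathbf 0$, the matrix $U$ is nonzero, and so $X$ has a zero.

Put $F=CP(p)\cap X^\perp$. Suppose that $H\in\operatorname{span}F$ and $H\bullet A_m=0$ for all $m$. By (R1), $U+\delta H\in F$ for small $\delta>0$. This matrix is dual optimal, so $H=0$. Hence $\dim F\le n$. By (R3), $F$ contains at least $|S|$ linearly independent matrices. □

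We also need two results from real algebraic geometry [2, Chapters 7 and 14], [17]. Consider $a\ge2$ real polynomials of degree at most $d\ge2$.

- **(F1)** If they depend on $r$ variables, they realize at most $(ad)^{O(r)}$ sign vectors.
- **(F2)** Consider a first-order formula in these polynomials with a bounded number of free variables and a bounded number of quantifier blocks, of sizes $r_1,\dots,r_h$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(ad)^{O(r_1\cdots r_h)}$.

## 4. Upper bounds

**Theorem 4.1.**

*(a) For $1\le k\le p$, we have $N(n,p,k)\le\Big(\sum_{j=1}^k\binom pj\Big)^n$.*

*(b) There is an absolute constant $\kappa_2$ with the following property. For every problem $\mathbf P(\varepsilon)$, the real line can be divided into at most $2^{\kappa_2np}$ points and open intervals, each of one of two kinds. On a set of the first kind, the problem never has a unique optimal solution. On a set of the second kind, the optimal solution is unique, is real-analytic, and has a constant block structure.*

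*Proof.* By Proposition 3.2, a structure counted in (a) is the image of a map from $[n]$ to the nonempty subsets of $[p]$ of size at most $k$. This proves (a).

Let us prove (b). Call a subset of $\mathbb R$, $\mathbb R^2$ or $\mathbb R^3$ *small* if it is described by sign conditions on $2^{O(np)}$ polynomials of degree $2^{O(np)}$. By (F2), a set defined from a bounded number of small sets by a formula in a bounded number of variables is small.

The matrix $\mathcal X(\varepsilon,x)$ has at most $4^p$ minors, each of degree at most $p$ in $(\varepsilon,x)$. By (F1), they realize $2^{O(np)}$ sign vectors $\zeta$. By Proposition 3.1 and (F2), the following sets are small:

$$\begin{aligned}
\Omega&=\{(\varepsilon,v):\ \exists x\text{ feasible with }c(\varepsilon)^\top x=v\},\\
\Omega_\zeta&=\{(\varepsilon,v):\ \exists x\text{ feasible with }c(\varepsilon)^\top x=v\text{ and sign vector }\zeta\},\\
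\Omega_m&=\{(\varepsilon,v,y):\ \exists x\text{ feasible with }c(\varepsilon)^\top x=v\text{ and }x_m=y\}.
\end{aligned}$$

The set $V$ of those $(\varepsilon,v)\in\Omega$ for which $v$ is least in its fiber is small as well. So are

$$\begin{aligned}
E_\zeta&=\{\varepsilon:\ \exists v\ \ (\varepsilon,v)\in V\cap\Omega_\zeta\},\\
\Gamma_m&=\{(\varepsilon,y):\ \exists v\ \ (\varepsilon,v)\in V,\ (\varepsilon,v,y)\in\Omega_m\}.
\end{aligned}$$

The fiber of $\Gamma_m$ over $\varepsilon$ is the set of values of $x_m$ at the optimal solutions.

Let $F_m(\varepsilon,y)$ be the square-free part of the product of the nonzero polynomials describing $\Gamma_m$. Cut the line at the boundary points of all the sets $E_\zeta$. Cut it also at the real roots of the leading coefficient of each $F_m$ with respect to $y$, and at those of its discriminant if $F_m$ depends on $y$. This makes $2^{O(np)}$ cuts.

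Over each remaining open interval, the real zeros of $F_m$ form disjoint analytic graphs. Every polynomial describing $\Gamma_m$ has constant sign on each graph and on each band into which the graphs divide the strip. Hence, over this interval, $\Gamma_m$ is a union of graphs and bands.

If the solution is unique at one point of the interval, then every $\Gamma_m$ consists of a single graph there. The solution is then unique and analytic on the whole interval. Its sign vector is constant because membership in each $E_\zeta$ is constant. By Proposition 3.1, its block structure is constant too. □

**Remark 4.2.** For a semidefinite constraint of order $p\ge2$, feasibility is determined by the signs of the $p$ coefficients of the characteristic polynomial. The same proof then gives only $p^{O(n)}$ analytic pieces.

## 5. Lower bounds

We call $Y\in COP(r)$ *admissible* if it has finitely many zeros $y(1),\dots,y(L)$, with $L\ge2$, and all entries of $Yy(\ell)$ outside $\operatorname{supp}y(\ell)$ are positive for every $\ell$. Finiteness implies that each $Y[\operatorname{supp}y(\ell)]$ has a one-dimensional kernel. In particular, the supports are distinct.

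Fix an admissible $Y$ and integers $n\ge1$ and $K\ge2$. Choose a generic vector $a\in\mathbb R^r$ close to $\frac34\mathbf 1$. Then the numbers

$$\lambda_\ell=a^\top y(\ell),\qquad\ell\in[L],$$

are distinct and lie in $(\frac12,1)$. Put

$$\Lambda=\{\lambda_1,\dots,\lambda_L\},\qquad\Delta=\{\sigma\in\mathbb R^{K-1}_+:\mathbf 1^\top\sigma\le K\},\qquad q=\lceil\sqrt n\,\rceil.$$

### 5.1. Many constraints in one copositive matrix

Let $\Phi_\nu(\varepsilon,x;\lambda,\sigma)$, $\nu\in[n]$, be polynomials of degree at most two in $(\lambda,\sigma)\in\mathbb R\times\mathbb R^{K-1}$, whose coefficients are affine in $(\varepsilon,x)$. We will approximate the $n$ constraints "$\Phi_\nu\ge0$ on $\Lambda\times\Delta$" by one copositive constraint of order

$$p=r+2(K+1)q.$$

Put $\Phi_\nu\equiv1$ for $n<\nu\le q^2$, and identify the indices $\nu\in[q^2]$ with the pairs $(i,j)\in[q]^2$. The vectors

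$$w(\lambda,\sigma)=(\lambda,\ \sigma,\ K-\mathbf 1^\top\sigma)\in\mathbb R^{K+1}$$

fill an affine hyperplane that misses the origin. Hence there are matrices $\widehat\Phi_\nu(\varepsilon,x)\in\mathbb S(K+1)$, affine in $(\varepsilon,x)$, such that $w^\top\widehat\Phi_\nu w=\Phi_\nu$ for $w=w(\lambda,\sigma)$.

Write $t\in\mathbb R^p$ as

$$t=(y,u^1,\dots,u^q,v^1,\dots,v^q),\qquad y\in\mathbb R^r,\quad u^i,v^j\in\mathbb R^{K+1}.$$

Put $u=\sum_iu^i=(u_0,\dots,u_K)$ and $v=\sum_jv^j$. Define $Z$ and $Q=Q(\varepsilon,x)$ in $\mathbb S(p)$ by

$$\begin{aligned}
t^\top Zt={}&y^\top Yy+\|u-v\|^2+(u_0-a^\top y)^2+(u_1+\dots+u_K-K\mathbf 1^\top y)^2\\
&+\sum_{i\ne i'}(\mathbf 1^\top u^i)(\mathbf 1^\top u^{i'})+\sum_{j\ne j'}(\mathbf 1^\top v^j)(\mathbf 1^\top v^{j'}),
\end{aligned}\tag{1}$$

$$t^\top Qt=\sum_{i,j}(u^i)^\top\widehat\Phi_{(i,j)}v^j.\tag{2}$$

For $\nu=(i,j)$, let $t(\nu,\ell,\sigma)$ be the vector with $y=y(\ell)$, $u^i=v^j=w(\lambda_\ell,\sigma)$ and all other parts zero. Let $P(\nu,\ell)\subseteq[p]$ consist of $\operatorname{supp}y(\ell)$ and all the coordinates of $u^i$ and $v^j$. This set determines $\nu$ and $\ell$. By (2),

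$$t(\nu,\ell,\sigma)^\top Q\,t(\nu,\ell,\sigma)=\Phi_\nu(\varepsilon,x;\lambda_\ell,\sigma).\tag{3}$$

**Proposition 5.1.** *The matrix $Z$ is copositive and has the following properties.*

- **(Z1)** *Up to scaling, its zeros are the vectors $t(\nu,\ell,\sigma)$ with $\sigma\in\Delta$.*
- **(Z2)** *For these vectors, all entries of $Zt(\nu,\ell,\sigma)$ outside $P(\nu,\ell)$ are positive.*
- **(Z3)** *The submatrix $Z[P(\nu,\ell)]$ is positive semidefinite. Its kernel has dimension $K$, and the vectors $t(\nu,\ell,\sigma)$, $\sigma\in\mathbb R^{K-1}$, form an affine hyperplane in it that misses the origin.*

*Proof.* Every term of (1) is nonnegative on $\mathbb R^p_+$. Suppose that all terms vanish at $t\ge\mathbf 0$. If $y=\mathbf 0$, the squares give $u=v=\mathbf 0$, and so $t=\mathbf 0$. Otherwise, after scaling, $y=y(\ell)$. The two sums allow only one nonzero $u^i$ and one nonzero $v^j$. The squares force both to equal $w(\lambda_\ell,\sigma)$ for some $\sigma\in\Delta$. This proves (Z1).

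At such a point the squares have zero gradient. The entries of $Zt$ on $y$ are therefore those of $Yy(\ell)$. The entries on $u^{i'}$, $i'\ne i$, and on $v^{j'}$, $j'\ne j$, equal $\lambda_\ell+K$. This proves (Z2).

On vectors supported in $P(\nu,\ell)$, the two sums vanish and the other terms are positive semidefinite. The kernel is given by $y=\beta y(\ell)$, $u^i=v^j$, $u_0=\beta\lambda_\ell$ and $u_1+\dots+u_K=K\beta$, where $\beta\in\mathbb R$. The hyperplane in (Z3) is $\beta=1$. □

For a fixed $c\in\mathbb R^n$ and a constant $\eta>0$, consider the problem

$$\min\ c^\top x\quad\text{s.t.}\quad Z+\eta\,Q(\varepsilon,x)\in COP(p).\tag{4}$$

**Proposition 5.2.** *Suppose that the following conditions hold at $(\bar\varepsilon,\bar x)$.*

- **(H1)** *For each $\nu\in[n]$, the polynomial $\Phi_\nu$ has a positive definite Hessian in $\sigma$ and is nonnegative on $\Lambda\times\mathbb R^{K-1}$. It has exactly one zero $(\lambda_{\ell_\nu},\sigma^\nu)$ in this set, and $\sigma^\nu\in\operatorname{int}\Delta$.*
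- **(H2)** *The matrix $G$ with entries $G_{\nu m}=\dfrac{\partial\Phi_\nu}{\partial x_m}(\lambda_{\ell_\nu},\sigma^\nu)$ is nonsingular, and $(G^\top)^{-1}c$ has positive entries.*

*Then, for all $(\varepsilon,\eta)$ close to $(\bar\varepsilon,0)$ with $\eta>0$, the value $\varepsilon$ is regular for (4). The optimal matrix $X$ satisfies*

$$\mathcal P(X)=\{P(\nu,\ell_\nu):\nu\in[n]\}.$$

*Moreover, for $\nu\in[n]$, the submatrix $X[P(\nu,\ell)]$ is singular if $\ell=\ell_\nu$ and positive definite otherwise.*

*Proof.* Write $X=Z+\eta Q(\varepsilon,x)$, $P_\nu=P(\nu,\ell_\nu)$ and $\bar t_\nu=t(\nu,\ell_\nu,\sigma^\nu)$.

*Step 1: construction of $x$.* Fix $\nu\in[n]$ and $\ell\in[L]$. Take an orthonormal basis adapted to the kernel in (Z3) and its orthogonal complement. In this basis,

$$X[P(\nu,\ell)]=\begin{pmatrix}\eta Q_{11}&\eta Q_{12}\\ \eta Q_{21}&Z_{22}+\eta Q_{22}\end{pmatrix},\qquad Z_{22}\succ0.$$

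The Schur complement of the lower right block is $\eta\Psi$, where

$$\Psi=Q_{11}-\eta\,Q_{12}(Z_{22}+\eta Q_{22})^{-1}Q_{21}$$

is analytic in $(\varepsilon,x,\eta)$ near $(\bar\varepsilon,\bar x,0)$. At this point, (3) and (Z3) show that $\Psi$ is the homogenization of $\sigma\mapsto\Phi_\nu(\bar\varepsilon,\bar x;\lambda_\ell,\sigma)$. By (H1), it is positive definite for $\ell\ne\ell_\nu$, and it remains so nearby.

For $\ell=\ell_\nu$, it is positive semidefinite with kernel spanned by $\bar t_\nu$. Its smallest eigenvalue $g_\nu(\varepsilon,x,\eta)$ is therefore simple and analytic nearby. At $(\bar\varepsilon,\bar x,0)$,

$$g_\nu=0,\qquad\partial g_\nu/\partial x_m=G_{\nu m}/\|\bar t_\nu\|^2.$$

By (H2) and the implicit function theorem, the equations $g_1=\dots=g_n=0$ have a solution $x=x(\varepsilon,\eta)$ that tends to $\bar x$ as $(\varepsilon,\eta)\to(\bar\varepsilon,0)$. From now on we use this $x$ and take $\eta>0$.

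The submatrix $X[P_\nu]$ is positive semidefinite. Its kernel is spanned by one vector $t_\nu$, which we extend by zeros and scale so that $t_\nu\to\bar t_\nu$. Since $\bar t_\nu$ is positive on $P_\nu$, so is $t_\nu$. By (Z2), the entries of $Xt_\nu$ outside $P_\nu$ are positive.

*Step 2: $X$ is copositive, and its zeros are $t_1,\dots,t_n$ up to scaling.* Suppose that this fails along a sequence $(\varepsilon,\eta)\to(\bar\varepsilon,0)$. Then the minimum of $t^\top Xt$ over $T$ is nonpositive and is attained at a point $t$ that is not proportional to any $t_\nu$. A subsequence of these points converges to a zero of $Z$. By (Z1), the limit is proportional to some $t(\nu,\ell,\sigma)$.

At a minimizer over $T$, the entries of $Xt$ on $\operatorname{supp}t$ all equal $t^\top Xt\le0$. By (Z2), we eventually have $\operatorname{supp}t\subseteq P(\nu,\ell)$. Furthermore,

$$\eta\,t^\top Qt=t^\top Xt-t^\top Zt\le0.$$

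In the limit, (3) gives $\Phi_\nu(\bar\varepsilon,\bar x;\lambda_\ell,\sigma)\le0$. Hence $\nu\le n$ and $\ell=\ell_\nu$. But $X[P_\nu]$ is positive semidefinite with kernel spanned by $t_\nu$. So $t$ is proportional to $t_\nu$, a contradiction.

*Step 3: regularity.* None of the sets $P_\nu$ contains another, and $Xt_\nu$ vanishes exactly on $P_\nu$. Thus all zeros are minimal and their graph has no edges. The blocks are the sets $P_\nu$, and (R2) holds.

In (4), $A_m=\eta\,\partial Q/\partial x_m$. The matrix

$$\widetilde G=\big(\eta^{-1}t_\nu^\top A_mt_\nu\big)_{\nu,m}$$

tends to $G$. It is therefore nonsingular, and $\mu=(\widetilde G^\top)^{-1}c$ is positive. Nonsingularity shows that the matrices $A_m$ are linearly independent. It shows the same for the matrices $t_\nu t_\nu^\top$, which is (R3).

The matrix $U=\eta^{-1}\sum_\nu\mu_\nu t_\nu t_\nu^\top$ is dual feasible. It lies in the relative interior of

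$$CP(p)\cap X^\perp=\operatorname{cone}\{t_\nu t_\nu^\top:\nu\in[n]\}.$$

So $x$ and $U$ are optimal, and (R1) holds.

Every dual optimal solution lies in this cone, and its coefficients are determined by $\widetilde G$. Every primal optimal $x'$ is complementary to $U$, and so $t_\nu^\top\mathcal X(\varepsilon,x')t_\nu=0$ for all $\nu$. This gives $\widetilde G(x'-x)=\mathbf 0$. Both solutions are therefore unique. □

### 5.2. A system that visits all combinations

The polynomials $\Phi_\nu$ will be based on the identity

$$\max_{\lambda\in\Lambda}\,(2\lambda-\pi\lambda^2)=\frac1\pi-\pi\operatorname{dist}(1/\pi,\Lambda)^2,\qquad\pi>0.$$

The last term oscillates as $\pi$ varies. We will isolate it by a Schur complement, amplify it, and pass it to the next constraint.

Choose $\rho>0$ such that $2\rho$ is less than the distance between any two points of $\Lambda$ and $\lambda_\ell+\rho\le1$ for all $\ell$. Put

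$$\gamma=\rho^{-2},\qquad f(\pi)=2-\gamma\pi\operatorname{dist}(1/\pi,\Lambda)^2,\qquad I_\ell=\Big[\frac1{\lambda_\ell+\rho},\frac1{\lambda_\ell}\Big]\subset[1,2].$$

For $\pi\in I_\ell$, the unique point of $\Lambda$ nearest to $1/\pi$ is $\lambda_\ell$. The function $f$ equals $2$ at the right endpoint of $I_\ell$. At the left endpoint it equals $2-\pi\le1$. Hence

$$f(I_\ell)\supseteq[1,2]\qquad\text{for all }\ell\in[L].\tag{5}$$

Divide $x_1,\dots,x_n$ into consecutive groups of $K$ variables. The last group may be incomplete. Denote the variables of a group by $z_1,\dots,z_K$, and those of the preceding group by $z'_1,\dots,z'_K$. The *input* of the group is the affine function

$$\pi_1=\begin{cases}\varepsilon&\text{for the first group},\\ 2+\gamma(z'_{K-1}-z'_K)&\text{otherwise}.\end{cases}\tag{6}$$

Define quadratic forms $H_h(\sigma_1,\dots,\sigma_h)$, $h\le K-1$, by

$$H_1=\pi_1\sigma_1^2,\qquad H_{h+1}=(2+\gamma z_h)\sigma_{h+1}^2+\gamma(H_h-2\sigma_h\sigma_{h+1}).$$

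Their coefficients are affine in $(\varepsilon,x)$. To the variable $z_h$, $h\le K-1$, we assign the polynomial

$$\Phi=z_h-2\lambda+H_h(\sigma_1,\dots,\sigma_{h-1},\lambda)+\sum_{i=h}^{K-1}(\sigma_i-1)^2.\tag{7}$$

To the variable $z_K$ we assign

$$\Phi=z_K-2\sigma_{K-1}+H_{K-1}(\sigma_1,\dots,\sigma_{K-1})+(\lambda-\lambda_1)^2.\tag{8}$$

This defines $\Phi_1,\dots,\Phi_n$. The number of polynomials of the form (7) is

$$D=n-\lfloor n/K\rfloor.$$

The purpose of (8) is to make the input of the next group affine again. This keeps the dimension of $\sigma$ independent of $n$.

**Proposition 5.3.** *There is a vector $c$ with the following property. For every word $\omega\in[L]^D$, conditions (H1) and (H2) hold at some point $(\varepsilon_\omega,x_\omega)$ with $\varepsilon_\omega\in[1,2]$, and the indices $\ell_\nu$ of the polynomials (7), taken in order, are $\omega_1,\dots,\omega_D$.*

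*Proof.* Within a group, put $\pi_{h+1}=2+\gamma(z_h-1/\pi_h)$. As long as these numbers are positive, induction on $h$ gives

$$H_h=\pi_h\sigma_h^2+\sum_{i<h}\gamma^{h-i}\pi_i\Big(\sigma_i-\frac{\sigma_{i+1}}{\pi_i}\Big)^2.\tag{9}$$

It follows that (7) and (8) have positive definite Hessians in $\sigma$. Their minima over $\sigma\in\mathbb R^{K-1}$ are, respectively,

$$z_h-\frac1{\pi_h}+\pi_h\Big(\lambda-\frac1{\pi_h}\Big)^2\qquad\text{and}\qquad z_K-\frac1{\pi_{K-1}}+(\lambda-\lambda_1)^2.\tag{10}$$

If the numbers $\pi_i$ involved are at least $1$ and $\lambda\in\Lambda$, then (9) shows that all coordinates of the minimizer lie in $(0,1]$. The minimizer then belongs to $\operatorname{int}\Delta$.

Fix $\omega$. Choose $\theta_D\in I_{\omega_D}$. Working backwards with (5), choose $\theta_d\in I_{\omega_d}$ with $f(\theta_d)=\theta_{d+1}$ for $d=D-1,\dots,1$. Put $\varepsilon_\omega=\theta_1$, and define the variables successively by

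$$z_h=\frac1{\pi_h}-\pi_h\operatorname{dist}(1/\pi_h,\Lambda)^2\quad(h\le K-1),\qquad z_K=\frac1{\pi_{K-1}}.$$

Then $\pi_{h+1}=f(\pi_h)$. By (6), the input of the next group is $f(\pi_{K-1})$. So the number $\pi_h$ belonging to the $d$-th polynomial of the form (7) equals $\theta_d$.

By (10), this polynomial has minimum zero on $\Lambda\times\mathbb R^{K-1}$, attained only with $\lambda=\lambda_{\omega_d}$. Each polynomial (8) has minimum zero, attained only with $\lambda=\lambda_1$. This proves (H1).

The polynomial $\Phi_\nu$ contains $x_\nu$ with coefficient $1$ and contains no later variable. Hence $G$ is lower triangular with unit diagonal. Take $c_m=\delta^m$. Back substitution in $G^\top\mu=c$ gives $\mu_m=\delta^m(1+O(\delta))$. There are finitely many words, so one small $\delta>0$ gives (H2) for all of them. □

### 5.3. Main results

**Theorem 5.4.** *Let $Y\in COP(r)$ be admissible, with $L$ zeros whose supports have size at most $d$. Let $n\ge1$, $K\ge2$ and*

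$$p\ge r+2(K+1)\lceil\sqrt n\,\rceil.$$

*Then there is a problem $\mathbf P(\varepsilon)$ of order $p$, with $n$ variables and a constant cost vector, that has $L^{\,n-\lfloor n/K\rfloor}$ regular values in $[1,2]$ with the following properties.*

*(a) Their block structures are pairwise distinct. Each consists of $n$ blocks of size at most $d+2(K+1)$.*

*(b) No selection of optimal solutions is real-analytic on an interval containing two of these values.*

*Proof.* Bordering $Y$ by a row and a column of ones preserves admissibility and adds no zeros. We may therefore assume equality in the condition on $p$.

Take problem (4) with the polynomials (7), (8) and the vector $c$ of Proposition 5.3. By Proposition 5.2, one sufficiently small $\eta>0$ serves for a neighborhood of each of the finitely many values $\varepsilon_\omega$. Since $P(\nu,\ell)$ determines $\nu$ and $\ell$, different words give different block structures. This proves (a).

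Suppose that an analytic selection $x(\varepsilon)$ exists on an interval containing $\varepsilon_\omega$ and $\varepsilon_{\omega'}$, where $\omega\ne\omega'$. Choose $\nu$ for which the corresponding indices $\ell_\nu$ and $\ell'_\nu$ differ. By Proposition 5.2, the analytic function

$$\det\mathcal X(\varepsilon,x(\varepsilon))[P(\nu,\ell_\nu)]$$

vanishes near $\varepsilon_\omega$ and is positive at $\varepsilon_{\omega'}$. This is impossible. □

We apply the theorem to a variant of the Motzkin–Straus matrix [15] of a disjoint union of cliques. For $d\ge1$ and $b\ge2$, write $y=(y^1,\dots,y^d)$ with $y^g\in\mathbb R^b$, and put

$$y^\top Yy=\sum_{g=2}^d(\mathbf 1^\top y^g-\mathbf 1^\top y^1)^2+\sum_{g=1}^d\sum_{i\ne j}y^g_iy^g_j.\tag{11}$$

A zero has exactly one nonzero entry in each part $y^g$, and this entry is $1/d$. The entries of $Yy$ outside the support also equal $1/d$. Thus $Y$ is admissible, with $r=bd$ and $L=b^d$. Theorem 5.4 gives

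$$\min\{N(n,p,k),\,R(n,p)\}\ \ge\ b^{\,dn(1-1/K)}\tag{12}$$

whenever $p\ge bd+2(K+1)\lceil\sqrt n\,\rceil$ and $k\ge d+2(K+1)$.

**Theorem 5.5.**

*(a) There are absolute constants $\kappa_1,\kappa_2>0$ such that, for $p\ge12$ and $1\le n\le p(p+1)/2$,*

$$2^{\kappa_1np}\le N(n,p)\le2^{np},\qquad2^{\kappa_1np}\le R(n,p)\le2^{\kappa_2np}.$$

*In particular, the maxima of both quantities over $n$ are $2^{\Theta(p^3)}$.*

*(b) If $p\to\infty$ and $1\le n=o(p^2)$, then both $N(n,p)$ and $R(n,p)$ are at least $3^{(1/3-o(1))np}$.*

*(c) If, in addition, $k\to\infty$ and $k=o(p)$, then*

$$\log N(n,p,k)=(1+o(1))\,n\log\binom pk.$$

*Proof.* (a) The upper bounds follow from Theorem 4.1. For the lower bounds, apply (12) with $k=p$, $K=2$, $b=3$, $d=\lfloor p/6\rfloor$, and with

$$n'=\min\{n,\lfloor p/12\rfloor^2\}$$

in place of $n$. The size conditions hold because $3d+6\lceil\sqrt{n'}\,\rceil\le p$. It remains to note that $d\ge p/12$ and $n'\ge n/576$.

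(b) Since $\lceil\sqrt n\,\rceil=o(p)$, we can choose $K\to\infty$ with $K\lceil\sqrt n\,\rceil=o(p)$. Apply (12) with $k=p$, $b=3$ and the largest permitted $d$, which is $(1/3-o(1))p$.

(c) Choose $K\to\infty$ with $K=o(k)$ and $K\lceil\sqrt n\,\rceil=o(p)$. Put $d=k-2(K+1)$ and $b=\lfloor p/(2d)\rfloor$. The size conditions eventually hold. Since $p/k\to\infty$, inequality (12) gives

$$\log N(n,p,k)\ge(1-o(1))\,nk\log(p/k).$$

The claim follows from Theorem 4.1(a) and the inequalities

$$(p/k)^k\le\binom pk\le\sum_{j=1}^k\binom pj\le(ep/k)^k.\qquad\square$$

**Remark 5.6.** Consider a linear program with $n$ variables and $B$ inequalities, whose cost vector and right-hand side are affine in $\varepsilon$. A nondegenerate optimal basis corresponds to an edge of the polyhedron of feasible pairs $(\varepsilon,x)\in\mathbb R^{n+1}$. For fixed $n$, the upper bound theorem [14] allows only $O(B^{\lfloor(n+1)/2\rfloor})$ such bases.

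Theorem 5.5(c) gives $B^{(1-o(1))n}$ block structures, where $B$ is the number of possible blocks. For every fixed $n\ge2$, the copositive path therefore exceeds what any linear program with one inequality per block can achieve. The nonlinear term $1/\pi_h$ in (10) is what makes this possible.

## 6. Example

Let us illustrate the construction with $n=2$, $K=3$ and

$$Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad a=\Big(\frac35,\frac45\Big)^{\!\top},\qquad\rho=\frac1{12}.$$

Then $\Lambda=\{\frac35,\frac45\}$, $\gamma=144$ and $p=18$. The polynomials (7) are

$$\begin{aligned}
\Phi_1&=x_1-2\lambda+\varepsilon\lambda^2+(\sigma_1-1)^2+(\sigma_2-1)^2,\\
\Phi_2&=x_2-2\lambda+(2+144x_1)\lambda^2+144(\varepsilon\sigma_1^2-2\sigma_1\lambda)+(\sigma_2-1)^2.
\end{aligned}$$

For $\varepsilon\in[1,2]$, minimization over $\sigma$ turns the two constraints into

$$x_1\ge\max_{\lambda\in\Lambda}(2\lambda-\varepsilon\lambda^2),\qquad x_2\ge\max_{\lambda\in\Lambda}(2\lambda-\pi_2\lambda^2),$$

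where $\pi_2=2+144(x_1-1/\varepsilon)$. When both constraints are tight, we obtain the following values.

| $\varepsilon$ | $\lambda_{\ell_1}$ | $x_1$ | $\pi_2$ | $\lambda_{\ell_2}$ |
|---|---|---|---|---|
| $8/7$ | $4/5$ | $152/175$ | $188/175$ | $4/5$ |
| $5/4$ | $4/5$ | $4/5$ | $2$ | $3/5$ |
| $3/2$ | $3/5$ | $33/50$ | $26/25$ | $4/5$ |
| $5/3$ | $3/5$ | $3/5$ | $2$ | $3/5$ |

In each row both maximizers are unique, and (H1) holds with $\sigma^1=(1,1)$ and $\sigma^2=(\lambda_{\ell_2}/\varepsilon,1)$. For $c=(100,1)^\top$, we have

$$(G^\top)^{-1}c=(100-144\lambda_{\ell_2}^2,\ 1)^\top>\mathbf 0,$$

so (H2) holds too. By Proposition 5.2, for small $\eta$ the four values are regular for (4), and they realize all four pairs $(\ell_1,\ell_2)$.

If $Y$ is replaced by the matrix (11) with $b=3$, and $a$, $\rho$ and $c$ are chosen as in Section 5, a problem with two variables and order $3d+16$ has at least $9^d$ pieces.

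## 7. Conclusion

For affine one-parameter CoP problems with $p\ge12$ and $n\le p(p+1)/2$, the worst-case numbers of regular block structures and of analytic pieces are both $2^{\Theta(np)}$. A method that lists the local systems of [12] along the whole path must therefore produce $2^{\Omega(np)}$ of them in the worst case. When $k\to\infty$, $k=o(p)$ and $n=o(p^2)$, the elementary count of structures with blocks of size at most $k$ has the correct exponent.

Two points are not settled here. First, for blocks of unrestricted size and $n=o(p^2)$, the ratio $\log_2N(n,p)/(np)$ is only located asymptotically between $\frac13\log_23\approx0.528$ and $1$. By Theorem 5.4, admissible matrices of order $r$ with $2^{(1-o(1))r}$ zeros would close this gap. Second, we have not estimated how small the constant $\eta$ must be, so our bounds concern $n$ and $p$ and not the bit size of the data.
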